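# Q-COSE: Near-Minimax Regret for Quantum Linear Bandits with Superposed Actions via Coherent Smoothed Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic linear bandits with rewards in $[0,1]$ and a budget of $Q$ queries to a quantum reward oracle. A query may hold a *superposition of actions*, and it is charged the average gap of those actions. This oracle is stronger than the usual one, in which actions are chosen classically and the minimax regret is $\widetilde\Theta(d^{3/2})$.

We propose **Q-COSE**, which prepares a Gaussian perturbation of an action in superposition and reads the unknown parameter from its phase. On every finite action set in $\mathbb R^d$, with no eigenvalue assumption, its expected regret satisfies

$$R(Q)\le C\,d\log(2d)\,\log(1+Q/d).$$

We also prove a minimax lower bound of $c\,d\log(1+Q/d)$ for $d\ge3$. This determines the minimax regret up to one factor of $\log d$, for every budget.

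For an $s$-sparse parameter, with $s$ known and polynomially many actions, a second algorithm has regret $\mathcal O(\sqrt{sd}\,\log^2(2dQ))$. For $s\le d/2$ and $Q\ge\sqrt{sd}$, neither exponent can be improved over this class. Our guarantees concern queries and regret, not running time.

## 1 Introduction

Classical stochastic linear bandits admit regret $\widetilde{\mathcal O}(d\sqrt T)$ over $T$ rounds, and $\widetilde{\mathcal O}(\sqrt{sdT})$ when the parameter is $s$-sparse [Abbasi-Yadkori et al., 2011, 2012]. A quantum reward oracle makes the dependence on the horizon polylogarithmic [Wan et al., 2023]. The dimension then becomes the main cost.

For classically chosen actions, the minimax regret is $\widetilde\Theta(d^{3/2})$ on general action sets and $\widetilde\Theta(d)$ with polynomially many actions [Liu et al., 2026a,b]. Sparsity gives smaller bounds on the cube and the ball [arXiv:2612.37509]. Hu [2026] combines a weighted Lasso with Gaussian perturbations of the played actions. That paper states a bound $\widetilde{\mathcal O}(s\kappa^{-2}\sqrt{\log d}\,\log Q)$, conditional on a restricted eigenvalue (RE) constant $\kappa$.

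A random perturbation probes one direction at a time. A superposition of perturbations probes all of them together, as in the gradient algorithm of Jordan [2005] and its descendants [Gilyén et al., 2019, Cornelissen et al., 2022]. Those algorithms use a box of query points. An action set need not contain a useful box, even in its convex hull, and its actions have different costs. Superposed actions have been used for best-arm identification [Casalé et al., 2020, Wang et al., 2021]. To our knowledge, their effect on linear-bandit regret for general action sets was not known.

This paper shows that smoothed exploration, performed coherently, is nearly minimax optimal without any condition on the action set.

- **Every finite action set.** Q-COSE (Quantum Coherent Smoothed Exploration) has regret $\mathcal O(d\log(2d)\log(1+Q/d))$ (Theorem 1). Regret $\Omega(d\log(1+Q/d))$ is unavoidable in the worst case (Theorem 3). Superposed actions therefore save a factor of $\sqrt d$, up to logarithms.
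- **Sparse parameters.** With $N$ actions and known sparsity $s$, regret $\widetilde{\mathcal O}(\sqrt{sd\min\{s,\log 2N\}})$ is achievable without an RE condition (Theorem 2). For each $\eta>0$, $s\le d/2$ and $Q\ge\sqrt{sd}$, polynomially many actions can force regret $\Omega(s^{1/2-\eta}\sqrt d)$ (Theorem 4).

The geometric idea is that every norm admits a Gaussian that nearly attains the uncertainty principle between that norm and its dual. This is the $MM^*$ estimate of convex geometry, which Banaszczyk [1996] used in the same spirit for lattice transference. The sparse rate parallels that of Boolean oracle identification [Kothari, 2014], but here the features are arbitrary real vectors.

## 2 Preliminaries and problem setup

### 2.1 Query-budget linear bandits

The action set $\mathcal A\subset\mathbb R^d$ is known and has $N<\infty$ elements. Action $x$ has a random reward with mean $\mu(x)=x^\top\theta^\star$. Let $x^\star$ be an optimal action and $\Delta(x)=\mu(x^\star)-\mu(x)$. Throughout,

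$$\Lambda=d\log(2d),\qquad L=\log(2dQ),\qquad \nu=\min\Big\{s,\ 1+\frac{\log N}{L}\Big\}.$$

The letters $c,C$ denote positive universal constants.

### 2.2 Reward oracle with an action register

The oracle is the unitary

$$O=\sum_{x\in\mathcal A}|x\rangle\langle x|\otimes O_x,\qquad O_x|0\rangle=\sum_\omega\sqrt{P_x(\omega)}\,|\omega\rangle|r_x(\omega)\rangle, \tag{1}$$

where $\omega$ ranges over a finite set and $r_x(\omega)$ is the reward. A query applies $O$ or $O^\dagger$. Between queries the learner may perform any operation that does not involve the oracle.

### 2.3 Query regret

Let $p_t(x)$ be the probability that measuring the action register just before query $t$ would give $x$, averaged over earlier outcomes. The expected query regret is

$$R(Q)=\sum_{t=1}^Q\sum_{x\in\mathcal A}p_t(x)\Delta(x). \tag{2}$$

**Remark 1 (Relation to the usual model).** *Wan et al. [2023] and Hu [2026] require one classical action per query. For such algorithms, (2) is the usual expected regret. Our upper bounds need the stronger oracle (1). Our lower bounds apply to both models.*

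### 2.4 Published tools

**Fact 1 ($MM^*$ estimate; Figiel and Tomczak-Jaegermann [1979], Pisier [1989, Chapter 3]).** *For every norm on $\mathbb R^n$, with dual norm $\|\cdot\|_*$, there is an invertible matrix $U$ such that, for $g\sim\mathcal N(0,I_n)$,*

$$\mathbb E\|Ug\|\cdot\mathbb E\|U^{-\top}g\|_*\le C_0\,n\log(2n),$$

*where $C_0$ is universal.*

**Fact 2 (Quantum signal processing; Low and Chuang [2017, 2019]).** *Let $W$ be unitary, $t>0$ and $\eta\in(0,1/2)$. There is a circuit that maps every unit vector $|0\rangle|\psi\rangle$ to within distance $\eta$ of $|0\rangle e^{it(W+W^\dagger)/2}|\psi\rangle$. It uses $\mathcal O(t+\log(1/\eta))$ controlled applications of $W$ and $W^\dagger$. All its other gates act on $\mathcal O(1)$ control qubits.*

**Fact 3 (Optimal design; Kiefer and Wolfowitz [1960]).** *Every nonempty finite $\mathcal B\subset\mathbb R^d$ carries a distribution $\pi$ with the following property. Write $\langle u,f\rangle_\pi=\sum_x\pi(x)u(x)f(x)$. For each $x\in\mathcal B$ there is a function $u_x$ with $\|u_x\|_\pi\le\sqrt d$ and $\langle u_x,f\rangle_\pi=f(x)$ for all linear $f$.*

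**Fact 4 (Sherstov [2022], with Beals et al. [2001]).** *For each $\eta>0$ there are $k$ and $c_\eta>0$ such that, for every $n$, some width-$k$ DNF formula on $n$ bits has bounded-error quantum query complexity at least $c_\eta n^{1-\eta}$.*

**Fact 5 (Høyer et al. [2007], Lee et al. [2011]).** *Bounded-error quantum query complexity equals the general adversary bound $\mathrm{Adv}^\pm$ up to constant factors. For a Boolean function $F$ and a possibly partial Boolean function $G$, $\mathrm{Adv}^\pm(F\circ G)\ge\mathrm{Adv}^\pm(F)\,\mathrm{Adv}^\pm(G)$.*

## 3 The Q-COSE algorithm

### 3.1 Smoothed exploration in superposition

Let $\bar x$ be a base action, and let $w(x)\ge\varepsilon$ be a current guess of the gap of $x$. Define

$$z_x=\frac{x-\bar x}{w(x)},\qquad B=\mathrm{conv}\{\pm z_x:x\in\mathcal A\}. \tag{3}$$

The body $B$ describes the affordable perturbations. It is short in the direction of an action that is believed to be poor. The dual norm $\|\phi\|_*=\max_x|z_x^\top\phi|$ measures estimation error relative to the same guesses.

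The subroutine $\texttt{Probe}(w,\bar x,\varepsilon)$ prepares a Gaussian wave packet shaped by Fact 1. It multiplies the amplitude of each perturbation $v$ by $e^{iv^\top\theta^\star}$ and then measures the Fourier variable. Each perturbation is realized as a signed mixture of actions in $\mathcal A$, so the action set need not be convex. Appendix A gives the construction.

### 3.2 Gap weights

Each call to $\texttt{Probe}$ estimates all gaps afresh. From its output $\hat\mu_k$ we form the lower confidence bound

$$\ell_k(x)=\max_{x'\in\mathcal A}\Big\{\hat\mu_k(x')-\frac{w_k(x')}8\Big\}-\hat\mu_k(x)-\frac{w_k(x)}8. \tag{4}$$

The weights move toward $\ell_k$, but change by a factor of at most four per epoch. Damped gap estimates of this kind appear in Gupta et al. [2019]. They let the algorithm recover from a failed epoch, so a constant failure probability suffices.

### 3.3 Epoch schedule

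Epoch $k$ has accuracy $\varepsilon_k=2^{-k}$ and makes $\Theta(\Lambda/\varepsilon_k)$ queries. We will show that each has expected regret $\mathcal O(\varepsilon_k)$. This is the cancellation of cost against gap used by Wan et al. [2023] and Hu [2026].

### 3.4 Algorithms

```
Algorithm 1  Q-COSE
Input: action set A.
Initialize w_0(x) = 1 for all x.
for k = 0, 1, 2, ... until the budget is spent do
    Set ε_k = 2^(-k), and let x̄_k minimize w_k.
    Obtain μ̂_k = Probe(w_k, x̄_k, ε_k), and compute ℓ_k by (4).
    For each x, let w_{k+1}(x) be the point of [w_k(x)/4, 4 w_k(x)]
        nearest to max{ℓ_k(x), ε_{k+1}}.
end for
```

For sparse parameters we use a different estimator, $\texttt{SparseEstimate}$ (Appendix B). It fits a sparse model coarsely and then corrects the fit linearly, as debiased sparse regression does [Zhang and Zhang, 2014]. Both stages sample an amplified quantum state that encodes the residual.

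```
Algorithm 2  Sparse variant
Input: action set A, budget Q, sparsity s.
Initialize A_0 = A and μ̂_{-1} = 1/2.
for k = 0, 1, ..., ⌊log_2 Q⌋ until the budget is spent do
    Set ε_k = 2^(-k).
    Obtain μ̂_k = SparseEstimate(A_k, μ̂_{k-1}, ε_k).
    Set A_{k+1} = {x in A_k : μ̂_k(x) ≥ max over A_k of μ̂_k − ε_k/4}.
end for
Spend any remaining queries on a surviving action.
```

## 4 Performance analysis

### 4.1 Assumptions

**Assumption 1 (Bounded rewards and superposed access).** *Rewards lie in $[0,1]$, and the learner has the oracle (1) and its inverse.*

**Assumption 2 (Sparsity).** *The vector $\theta^\star$ has at most $s$ nonzero entries, where $1\le s\le d$ is known.*

Assumption 2 is needed only for Lemma 2 and Theorem 2. Neither algorithm needs a bound on $\|x\|$ or $\|\theta^\star\|$.

### 4.2 Estimation guarantees

**Lemma 1 (Coherent smoothing).** *Suppose Assumption 1 holds. Let $0<\varepsilon\le1$, $w:\mathcal A\to[\varepsilon,\infty)$ and $\bar x\in\mathcal A$. Then $\texttt{Probe}(w,\bar x,\varepsilon)$ makes between $\Lambda/\varepsilon$ and $C\Lambda/\varepsilon$ queries. With probability at least $255/256$, its output satisfies*

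$$|\hat\mu(x)-(\mu(x)-\mu(\bar x))|\le w(x)/8\qquad\text{for all }x\in\mathcal A. \tag{5}$$

*Each query has regret at most*

$$4\Delta(\bar x)+2\varepsilon\max_x\frac{\Delta(x)}{w(x)}. \tag{6}$$

In particular, $\mathcal O(d\log(2d)/\varepsilon)$ queries estimate all reward differences to accuracy $\varepsilon$, whatever the number and arrangement of the actions.

**Lemma 2 (Sparse estimation).** *Suppose Assumptions 1 and 2 hold. Let $1/Q\le\varepsilon\le1$ and $\mathcal B\subseteq\mathcal A$, and let $\mu_0$ be a known function within $\varepsilon/2$ of $\mu$ on $\mathcal B$. Then $\texttt{SparseEstimate}(\mathcal B,\mu_0,\varepsilon)$ makes at most $CL\sqrt{\nu sd}/\varepsilon$ queries, all supported on $\mathcal B$. With probability at least $1-(2Q)^{-2}$, its output is within $\varepsilon/8$ of $\mu$ everywhere on $\mathcal B$.*

The proofs are in Appendices A and B.

### 4.3 Main regret bounds

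**Theorem 1 (Query regret of Q-COSE).** *Under Assumption 1, for every finite $\mathcal A\subset\mathbb R^d$ and every $Q\ge1$, Algorithm 1 satisfies*

$$R(Q)\le C\Lambda\log(1+Q/\Lambda).$$

*The algorithm does not need to know $Q$.*

*Proof sketch.* The complete argument is in Appendix C.

**Step 1 (Distortion).** Let $Z_k$ measure the worst multiplicative error of the weights $w_k$. A successful epoch gives $Z_{k+1}\le2+Z_k/2$, and a failed one gives $Z_{k+1}\le8Z_k$. Hence $\mathbb EZ_k^2\le32$ for all $k$.

**Step 2 (Cancellation).** By (6), each query of epoch $k$ costs at most $6Z_k^2\varepsilon_k$. The epoch therefore costs $\mathcal O(\Lambda)$ in expectation.

**Step 3 (Summation).** At most $1+\log_2(1+Q/\Lambda)$ epochs begin. □

**Theorem 2 (Sparse query regret).** *Under Assumptions 1 and 2, Algorithm 2 satisfies*

$$R(Q)\le C\sqrt{\nu sd}\,L^2.$$

*In particular, $R(Q)\le C\sqrt{(1+a)sd}\,L^2$ if $N\le d^a$, and $R(Q)\le Cs\sqrt d\,L^2$ for every finite action set.*

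This is also proved in Appendix C.

## 5 Lower bounds

### 5.1 Dimension and budget

**Theorem 3.** *For every $d\ge3$ and $Q\ge1$ there is a finite $\mathcal A\subset[-1,1]^d$ with the following property. Every algorithm with superposed actions has*

$$R(Q)\ge c\,d\log(1+Q/d)$$

*on some instance with Bernoulli rewards and $\|\theta^\star\|_1\le2$.*

Theorems 1 and 3 differ by a factor of $\mathcal O(\log d)$, uniformly in $Q$. The proof (Appendix D) adapts the quadratic-gap instances and Fisher-information approach that Liu et al. [2026b] use for classical actions.

### 5.2 Sparsity

**Theorem 4.** *For each $\eta>0$ there are $k$ and $c_\eta>0$ such that the following holds. For all $1\le s\le d/2$ there is a set $\mathcal A\subset[0,1]^d$ of at most $d^k$ actions on which, for every $Q$, every algorithm with superposed actions has*

$$R(Q)\ge c_\eta\min\{Q,\ s^{1/2-\eta}\sqrt d\,\}-1$$

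*on some $s$-sparse instance with Bernoulli rewards.*

Thus the exponents in Theorem 2 are optimal for polynomially many actions. Theorem 4 also shows that regret polylogarithmic in $d$, as sought by Hu [2026], requires a further assumption even with superposed actions.

### 5.3 What remains open

We have not removed the factor $\log d$ between Theorems 1 and 3. For sparse parameters and action sets of unrestricted size, our upper bound is $\widetilde{\mathcal O}(\min\{d,s\sqrt d\})$. This matches Theorem 4 up to logarithms for fixed $s$, but does not determine the dependence on $s$. We make no claim about gate complexity or memory.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*, 2012.

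W. Banaszczyk. Inequalities for convex bodies and polar reciprocal lattices in $\mathbb R^n$ II: Application of $K$-convexity. *Discrete & Computational Geometry*, 16, 1996.

R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *Journal of the ACM*, 48, 2001.

G. Brassard, P. Høyer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 305, 2002.

B. Casalé, G. Di Molfetta, H. Kadri, and L. Ralaivola. Quantum bandits. *Quantum Machine Intelligence*, 2, 2020.

A. Cornelissen, Y. Hamoudi, and S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.

T. Figiel and N. Tomczak-Jaegermann. Projections onto Hilbertian subspaces of Banach spaces. *Israel Journal of Mathematics*, 33, 1979.

A. Gilyén, S. Arunachalam, and N. Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. *SODA*, 2019.

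A. Gupta, T. Koren, and K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. *COLT*, 2019.

P. Høyer, T. Lee, and R. Špalek. Negative weights make adversaries stronger. *STOC*, 2007.

H. Hu. Q-SOFUL: Exponential quantum speedups for high-dimensional sparse linear bandits via $\ell_1$ confidence and smoothed exploration. Manuscript, 2026.

H.-Y. Huang, R. Kueng, and J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics*, 16, 2020.

S. P. Jordan. Fast quantum algorithm for numerical gradient estimation. *Physical Review Letters*, 95, 2005.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

R. Kothari. An optimal quantum algorithm for the oracle identification problem. *STACS*, 2014.

T. Lee, R. Mittal, B. W. Reichardt, R. Špalek, and M. Szegedy. Quantum query complexity of state conversion. *FOCS*, 2011.

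M. Liu, Z. Li, and J. C. S. Lui. Quantum multi-armed bandits and linear bandits: Lower bounds and algorithms. arXiv:2608.14319, 2026a.

M. Liu, Z. Li, and J. C. S. Lui. Regret bounds for quantum linear bandits. arXiv:2611.15237, 2026b.

G. H. Low and I. L. Chuang. Optimal Hamiltonian simulation by quantum signal processing. *Physical Review Letters*, 118, 2017.

G. H. Low and I. L. Chuang. Hamiltonian simulation by qubitization. *Quantum*, 3, 2019.

G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press, 1989.

A. A. Sherstov. The approximate degree of DNF and CNF formulas. *STOC*, 2022.

*Sparse quantum linear bandits with polylogarithmic regret.* arXiv:2612.37509, 2026.

Z. Wan, Z. Zhang, T. Li, J. Zhang, and X. Sun. Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. *AAAI*, 2023.

D. Wang, X. You, T. Li, and A. M. Childs. Quantum exploration algorithms for multi-armed bandits. *AAAI*, 2021.

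C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society B*, 76, 2014.

## A Proof of the smoothing guarantee

We construct $\texttt{Probe}$ and prove Lemma 1. The case $N=1$ is trivial. Otherwise identify the span of the vectors $z_x$ with $\mathbb R^n$, where $1\le n\le d$.

Let $\|\cdot\|_B$ be the norm with unit ball $B$, and let $\phi$ be the orthogonal projection of $\theta^\star$ onto this span. Since $|\mu(x)-\mu(\bar x)|\le1$, we have $\|\phi\|_*\le1/\varepsilon$. Put $\eta=2^{-12}$.

**Step 1: Choosing the Gaussian.** Rescale the matrix of Fact 1 so that

$$\mathbb E\|U^{-\top}g\|_*=2^{-12},\qquad \mathbb E\|Ug\|_B\le2^{12}C_0\Lambda.$$

**Step 2: The ideal measurement.** Let $\varphi(g)=(2\pi)^{-n/4}e^{-\|g\|_2^2/4}$, and consider the unit vector

$$\varphi_\phi(g)=\varphi(g)\,e^{i(Ug)^\top\phi}\in L^2(\mathbb R^n).$$

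Measuring its Fourier variable gives $p\sim\mathcal N(U^\top\phi,I_n/4)$. Set $\hat\phi=U^{-\top}p$. Then $\hat\phi-\phi$ has the law of $\frac12U^{-\top}g$, and Markov's inequality gives

$$\mathbb P(\|\hat\phi-\phi\|_*>1/16)\le2^{-9}.$$

Define $\hat\mu(x)$ by clipping $(x-\bar x)^\top\hat\phi$ to $[-1,1]$ and rounding to the nearest multiple of $\varepsilon/16$. This is a measurement with finitely many outcomes. When $\|\hat\phi-\phi\|_*\le1/16$, the error at $x$ is at most $w(x)/16+\varepsilon/32$, which gives (5).

**Step 3: A finite register.** Set

$$\tau=2^{13}\eta^{-2}C_0\Lambda,\qquad \mathcal G=\{g:\|Ug\|_B\le\tau\}.$$

By Markov's inequality, $\mathcal G$ has Gaussian measure at least $1-\eta^2/2$. The normalized restriction of $\varphi$ to $\mathcal G$ is therefore within distance $\eta$ of $\varphi$.

Partition the compact set $\mathcal G$ into finitely many cells of diameter at most $\eta\varepsilon$ in the norm $\|U\cdot\|_B$. Discard cells of measure zero. Choose a point $g_j$ in cell $j$, and let $|j\rangle$ be the normalized restriction of $\varphi$ to that cell. These orthonormal vectors span our register, and the normalized restriction of $\varphi$ to $\mathcal G$ is a known state in it.

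Prepare this state and apply

$$|j\rangle\mapsto e^{i(Ug_j)^\top\phi}|j\rangle. \tag{7}$$

Within each cell the phase differs from the ideal one by at most $\eta\varepsilon\|\phi\|_*\le\eta$. The result is therefore within $2\eta$ of $\varphi_\phi$. The measurement of Step 2 restricts to a POVM on the register.

**Step 4: Obtaining the phases from the oracle.** Since $Ug_j/\tau\in B$, we can write $Ug_j/\tau=\sum_xa_{jx}z_x$ with $\sum_x|a_{jx}|\le1$. Put

$$b_{jx}=\frac{\varepsilon|a_{jx}|}{2w(x)},\qquad\text{so that}\qquad\sum_xb_{jx}\le\frac12.$$

Define a distribution $q_j$ on $\mathcal A\times\{\pm1\}$ as follows. For each $x$, place mass $b_{jx}$ on $(x,\operatorname{sgn}a_{jx})$ and the same mass on $(\bar x,-\operatorname{sgn}a_{jx})$. Split the remaining mass equally between $(\bar x,+1)$ and $(\bar x,-1)$. Then

$$h_j:=\sum_{x,\sigma}q_j(x,\sigma)\,\sigma\mu(x)=\frac{\varepsilon}{2\tau}(Ug_j)^\top\phi,\qquad |h_j|\le\frac12. \tag{8}$$

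The action marginal of $q_j$ satisfies

$$\sum_xq_j(x)\Delta(x)\le\Delta(\bar x)+\frac\varepsilon2\max_x\frac{\Delta(x)}{w(x)}. \tag{9}$$

Let $M$ read the reward $r$ and the sign $\sigma$, and apply to an extra qubit the reflection

$$\sigma\begin{pmatrix}r&\sqrt{1-r^2}\\ \sqrt{1-r^2}&-r\end{pmatrix}.$$

The operator $S=O^\dagger MO$ is Hermitian and unitary. It commutes with each projector $\Pi_x$ onto an action. Controlling $M$ implements controlled-$S$ with two queries.

Define the known state $|G_j\rangle=\sum_{x,\sigma}\sqrt{q_j(x,\sigma)}\,|x,\sigma\rangle|0\rangle$. It satisfies $\langle G_j|S|G_j\rangle=h_j$. Let

$$W=\sum_j|j\rangle\langle j|\otimes(2|G_j\rangle\langle G_j|-I)\,S.$$

Direct multiplication gives $\frac12(W+W^\dagger)|j\rangle|G_j\rangle=h_j|j\rangle|G_j\rangle$.

Prepare $|G_j\rangle$ conditionally on $j$, apply Fact 2 with $t=2\tau/\varepsilon$, and undo the preparation. By (8), this implements (7) to within $\eta$, using $\mathcal O(\Lambda/\varepsilon)$ queries. If necessary, add queries to $\bar x$ so that there are at least $\Lambda/\varepsilon$.

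The final state is within $3\eta$ of the ideal one. Hence (5) fails with probability at most $2^{-9}+3\eta<2^{-8}$.

**Step 5: The regret of a query.** It remains to check that the circuit does not amplify expensive actions. The span of $|G_j\rangle$ and $S|G_j\rangle$ is invariant under $S$ and under the reflection about $|G_j\rangle$. So before each application of $S$, the component with a given $j$ and given control bits has the form

$$\psi=\alpha|G_j\rangle+\beta S|G_j\rangle.$$

Since $|h_j|\le1/2$, we have $\|\psi\|^2\ge\frac12(|\alpha|^2+|\beta|^2)$. Since $S$ commutes with $\Pi_x$,

$$\|\Pi_x\psi\|^2\le(|\alpha|+|\beta|)^2q_j(x)\le4q_j(x)\|\psi\|^2.$$

Both queries inside $S$ see this same action distribution. Summing over the orthogonal components and using (9) gives (6). The added queries to $\bar x$ also satisfy (6). □

## B Proof of the sparse estimation guarantee

Use an action register spanned by $\mathcal B$, and let $\pi$ be the design of Fact 3. Identify a function $u$ on $\mathcal B$ with the vector $(\sqrt{\pi(x)}\,u(x))_{x\in\mathcal B}$. Inner products and norms below are Euclidean under this identification.

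The following sampler combines amplitude amplification [Brassard et al., 2002] with a randomized measurement in the spirit of classical shadows [Huang et al., 2020].

**Lemma 3 (Residual sampler).** *Let $f:\mathcal B\to[0,1]$ be known, and suppose $\|\mu-f\|\le\rho$ for a known $\rho\in(0,2]$. With $\mathcal O(1/\rho)$ queries one can sample a vector $Y$ such that*

$$\mathbb EY=\lambda(\mu-f),\qquad \mathbb E\langle u,Y\rangle^2\le C\rho^2\|u\|^2\quad\text{for all }u.$$

*Here $\lambda\in[0.99,1]$ depends only on $\|\mu-f\|$ and $\rho$.*

*Proof.* Prepare $\sum_x\sqrt{\pi(x)}|x\rangle|0\rangle$. Apply the operator $S$ of Appendix A with $\sigma=1$ and with $r$ replaced by $r-f(x)\in[-1,1]$. The component in which all ancillas are zero is $v=\mu-f$.

Let $J$ be the largest odd integer not exceeding $\max\{1,1/(10\rho)\}$, so that $J\ge1/(30\rho)$. Put $\vartheta=\arcsin\|v\|$. After $(J-1)/2$ rounds of amplitude amplification, the zero-ancilla component is

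$$v'=\lambda Jv,\qquad \lambda=\frac{\sin J\vartheta}{J\sin\vartheta},$$

with $\lambda=1$ if $v=0$. If $J=1$ then $\lambda=1$. Otherwise $J\vartheta\le\pi/20$, so $1\ge\lambda\ge1-(\pi/20)^2/6>0.99$.

Let $b=|\mathcal B|$, and draw a Haar-random orthogonal matrix $H$ on $\mathbb R^b$. Put a control qubit in the state $|+\rangle$. On its zero branch, prepare the uniform superposition over $\mathcal B$ with zero ancillas. On its one branch, run the circuit above and then apply $H$. As before, the oracle itself need not be controlled.

Measure the control qubit in the $\pm$ basis, and measure the action register and the ancillas. The outcome with sign $\sigma$, index $i$ and zero ancillas has probability

$$\tfrac14\big(b^{-1/2}+\sigma(Hv')_i\big)^2.$$

On this outcome return $Y=\sigma\sqrt b\,H^\top e_i/J$. If an ancilla is nonzero, return $Y=0$. Then $\mathbb E[Y\mid H]=v'/J=\lambda v$, and

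$$\mathbb E\langle u,Y\rangle^2=\frac1{2J^2}\,\mathbb E\sum_i\big(1+b(Hv')_i^2\big)(Hu)_i^2\le\frac{2\|u\|^2}{J^2}.$$

The inequality uses Cauchy–Schwarz, $\|v'\|\le1$, and the bound $3/b^2$ on the fourth moment of a coordinate of a random unit vector. □

**Estimating many inner products.** Fix $m$ test functions and $\alpha>0$, and put $\delta=1/(24dQ^2)$. Median of means on $\mathcal O((1+\alpha^{-2})\log(m/\delta))$ samples gives estimates $\hat I(u)$ such that, with probability at least $1-\delta$,

$$|\hat I(u)-\lambda\langle u,\mu-f\rangle|\le\alpha\rho\|u\|\quad\text{for all }m\text{ functions }u. \tag{10}$$

We now define $\texttt{SparseEstimate}$ and prove Lemma 2. If a required choice does not exist, the procedure returns $\mu_0$.

**Step 1: A finite list of models.** Put $\gamma=1/(800Q\sqrt d)$. Consider all functions from $\mathcal A$ to $[0,1]$ given by an $s$-sparse parameter. For each support, they lie in the sup-norm unit ball of a space of dimension at most $s$. They therefore have an internal $\gamma$-net $\mathcal F$ with

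$$\log|\mathcal F|\le s\log(3d/\gamma)=\mathcal O(sL).$$

Keep only the members that are within $\varepsilon$ of $\mu_0$ on $\mathcal B$. Every remaining member is within $2\varepsilon$ of $\mu$ on $\mathcal B$, and some remaining $f^\circ$ is within $\gamma$. Start with any remaining $f$ and with $\rho=2\varepsilon$.

**Step 2: Halving the residual.** Suppose $\|\mu-f\|\le\rho$ and $\rho\ge100\gamma$. Apply (10) with $\alpha=0.01$ to all differences $u$ of two remaining members. Choose a remaining $f'$ such that

$$|\hat I(u)-\langle u,f'-f\rangle|\le0.03\,\rho\|u\|\qquad\text{for all these }u.$$

The function $f^\circ$ qualifies. Indeed, the sampling error, the factor $\lambda$ and the net error each contribute at most $0.01\rho\|u\|$.

Taking $u=f'-f^\circ$ gives $\|u\|^2\le0.06\rho\|u\|$. Hence $\|f'-\mu\|\le0.07\rho$, and we may replace $(f,\rho)$ by $(f',\rho/2)$. This step costs $\mathcal O(sL/\rho)$ queries.

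**Step 3: The case $\nu=s$.** Repeat Step 2 until $\rho\le\varepsilon/(8\sqrt d)$, and return $f$. By Fact 3, $|f(x)-\mu(x)|\le\rho\sqrt d\le\varepsilon/8$ on $\mathcal B$. The costs form a geometric series with sum $\mathcal O(sL\sqrt d/\varepsilon)$, as required.

**Step 4: The case $\nu<s$.** Repeat Step 2 only until

$$\rho\le\rho^*:=\varepsilon\min\{2,\sqrt{s/(\nu d)}\}.$$

This costs nothing if $\rho^*=2\varepsilon$, and $\mathcal O(sL/\rho^*)=\mathcal O(L\sqrt{\nu sd}/\varepsilon)$ otherwise. At termination, $\rho>\rho^*/2\ge\varepsilon/(2\sqrt d)$.

Apply (10) to the functions $u_x$ of Fact 3 with $\alpha=\varepsilon/(10\rho\sqrt d)$, and return

$$\hat\mu(x)=f(x)+\hat I(u_x).$$

Since $\langle u_x,\mu-f\rangle=\mu(x)-f(x)$, the error is at most

$$(1-\lambda)\,2\varepsilon+\alpha\rho\sqrt d\le0.12\,\varepsilon<\varepsilon/8.$$

Here $\alpha\le1$ and $\log(N/\delta)=\mathcal O(\nu L)$. The correction therefore costs

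$$\mathcal O\Big(\frac{\nu L}{\alpha^2\rho}\Big)=\mathcal O\Big(\frac{\nu L\rho d}{\varepsilon^2}\Big)=\mathcal O\Big(\frac{L\sqrt{\nu sd}}{\varepsilon}\Big).$$

In both cases, Step 2 is run only when $\rho>\varepsilon/(8\sqrt d)\ge100\gamma$. There are at most $6+\frac12\log_2d\le6d$ applications of (10). The total failure probability is thus at most $6d\delta=(2Q)^{-2}$. □

## C Proofs of cumulative regret

### C.1 Proof of Theorem 1

**Step 0: The distortion.** Induction on the update shows that $w_k\ge\varepsilon_k$, so Lemma 1 applies in every epoch. Define

$$Z_k=\max_{x\in\mathcal A}\ \max\Big\{\frac{\Delta(x)}{w_k(x)},\ \frac{w_k(x)}{\max\{\Delta(x),\varepsilon_k\}}\Big\}.$$

Then $Z_0=1$, $Z_k\ge1$ and $w_k(x^\star)\le Z_k\varepsilon_k$. Weights change by a factor of at most four and $\varepsilon_k$ halves, so $Z_{k+1}\le8Z_k$ always holds.

**Step 1: Contraction in a successful epoch.** Suppose (5) holds in epoch $k$. Then

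$$\Delta(x)-\frac{w_k(x)+w_k(x^\star)}4\le\ell_k(x)\le\Delta(x), \tag{11}$$

where the left inequality follows by taking $x'=x^\star$ in (4).

Write $y=\max\{\ell_k(x),\varepsilon_{k+1}\}$. Since $w_{k+1}(x)\le\max\{y,w_k(x)/4\}$, the right inequality in (11) gives

$$\frac{w_{k+1}(x)}{\max\{\Delta(x),\varepsilon_{k+1}\}}\le\max\{1,Z_k/2\}.$$

For the other ratio there are two cases. If $y>4w_k(x)$, then $\Delta(x)/w_{k+1}(x)\le Z_k/4$. Otherwise $w_{k+1}(x)\ge\max\{y,w_k(x)/4\}$, and the left inequality in (11) gives

$$\Delta(x)\le2w_{k+1}(x)+\frac{Z_k\varepsilon_k}4\le\Big(2+\frac{Z_k}2\Big)w_{k+1}(x).$$

Thus $Z_{k+1}\le2+Z_k/2$, and so $Z_{k+1}^2\le8+Z_k^2/2$.

**Step 2: A uniform second moment.** Given the past, epoch $k$ fails with probability at most $1/256$. Therefore

$$\mathbb EZ_{k+1}^2\le8+\Big(\frac12+\frac{64}{256}\Big)\mathbb EZ_k^2.$$

Induction gives $\mathbb EZ_k^2\le32$.

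**Step 3: The cancellation.** Since $\bar x_k$ minimizes $w_k$,

$$\Delta(\bar x_k)\le Z_kw_k(\bar x_k)\le Z_kw_k(x^\star)\le Z_k^2\varepsilon_k.$$

By (6), each query of epoch $k$ has conditional regret at most $6Z_k^2\varepsilon_k$. There are at most $C\Lambda/\varepsilon_k$ such queries, so the epoch has expected regret $\mathcal O(\Lambda)$.

**Step 4: Summation over epochs.** Epoch $k$ begins only if $\Lambda(2^k-1)<Q$. Hence

$$R(Q)\le C\Lambda\big(1+\log_2(1+Q/\Lambda)\big).$$

This proves the theorem for $Q\ge\Lambda$. For $Q<\Lambda$, use $R(Q)\le Q\le\Lambda\log_2(1+Q/\Lambda)$. □

### C.2 Proof of Theorem 2

We maintain three properties at the start of epoch $k$:

- $x^\star\in\mathcal A_k$;
- every action in $\mathcal A_k$ has gap at most $\varepsilon_k$;
- $\hat\mu_{k-1}$ is within $\varepsilon_k/2$ of $\mu$ on $\mathcal A_k$.

They hold for $k=0$. Suppose they hold at epoch $k$ and the estimate of Lemma 2 succeeds. Then $x^\star$ survives, and every survivor has gap at most $\varepsilon_k/4+2\varepsilon_k/8=\varepsilon_{k+1}$. The error of $\hat\mu_k$ is at most $\varepsilon_k/8\le\varepsilon_{k+1}/2$, so all three properties persist.

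There are at most $1+\log_2Q\le2Q$ epochs. All succeed with probability at least $1-1/(2Q)$, so failures contribute at most $1/2$ to the regret. While the properties hold, each epoch costs at most $CL\sqrt{\nu sd}$. Queries after the last epoch have gap at most $1/Q$ and contribute at most $1$. Summing gives $R(Q)\le C\sqrt{\nu sd}\,L^2$. □

## D Proofs of the lower bounds

### D.1 Proof of Theorem 3

**Step 1: The instances.** Let $n=d-2$ and $\mathcal C=[-\frac1{4\sqrt n},\frac1{4\sqrt n}]^n$. Let $a$ range over a finite $\zeta$-net of $\mathcal C$, with $\zeta$ chosen below. For $u\in\mathcal C$, put

$$x(a)=\big(1,\ 4\sqrt n\,a,\ \|a\|_2^2\big),\qquad \theta(u)=\Big(\frac12-\|u\|_2^2,\ \frac{u}{2\sqrt n},\ -1\Big).$$

Then $x(a)\in[-1,1]^d$ and $\|\theta(u)\|_1\le2$. The means and gaps satisfy

$$\mu_u(a)=\tfrac12-\|a-u\|_2^2\in[\tfrac14,\tfrac12],\qquad \Delta_u(a)\ge\|a-u\|_2^2-\zeta^2.$$

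Let the oracle for $a$ rotate one reward qubit by the angle $\alpha_u(a)=\arcsin\sqrt{\mu_u(a)}$. Since $\mu_u(1-\mu_u)\ge3/16$,

$$\|\nabla_u\alpha_u(a)\|_2\le3\|a-u\|_2. \tag{12}$$

**Step 2: Information grows only with regret.** Purify the algorithm's randomness and measurements. Let $\psi_t(u)$ be its state before query $t$.

Use the prior density $f^2$, where $f(u)\propto\prod_i\cos(2\pi\sqrt n\,u_i)$. The function $f$ vanishes on the boundary of $\mathcal C$. Put $\Psi_t=f\psi_t$, and define

$$r_t=\int_{\mathcal C}\sum_a\|a-u\|_2^2\,\|\Pi_a\Psi_t\|^2\,du,\qquad S_t^2=\int_{\mathcal C}\sum_{i=1}^n\|\partial_i\Psi_t\|^2\,du.$$

The state $\psi_1$ does not depend on $u$, so $S_1=2\pi n$. The operations between queries do not depend on $u$ either. The product rule, the triangle inequality and (12) therefore give

$$S_{t+1}\le S_t+3\sqrt{r_t}. \tag{13}$$

**Step 3: Small regret requires information.** Integration by parts and Cauchy–Schwarz give

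$$n=-\sum_a\int_{\mathcal C}(u-a)^\top\nabla_u\|\Pi_a\Psi_t\|^2\,du\le2\sqrt{r_t}\,S_t. \tag{14}$$

**Step 4: Summation.** Define $D_1=2\pi n$ and $D_{t+1}=D_t+3\sqrt{r_t}$. By (13), $D_t\ge S_t$, so (14) gives $\sqrt{r_t}\ge n/(2D_t)$. It follows that

$$D_{t+1}^2\ge D_t^2+3n,\qquad r_t\ge\frac n6\cdot\frac{D_{t+1}-D_t}{D_t}\ge\frac n6\log\frac{D_{t+1}}{D_t}.$$

Summing the second inequality and using the first,

$$\sum_{t=1}^Qr_t\ge\frac n{12}\log\Big(1+\frac{3Q}{4\pi^2n}\Big).$$

The regret averaged over the prior is at least this quantity minus $Q\zeta^2$. Choose $\zeta$ so that $Q\zeta^2$ is at most half of it. Since $d/3\le n\le d$ and $\log(1+cy)\ge c\log(1+y)$ for $0<c\le1$, the theorem follows. □

### D.2 Proof of Theorem 4

**Step 1: A hard query problem.** Let $F$ be the width-$k$ DNF on $s$ bits from Fact 4. Repeat literals so that each term has exactly $k$ of them. Put $b=\lfloor d/(2s)\rfloor\ge d/(4s)$.

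Consider strings $y\in\{0,1\}^{[s]\times\{0,1\}\times[b]}$ with exactly one nonzero entry in each block $i\in[s]$. Let $G$ map a block to the middle index of its nonzero entry.

The all-ones $b\times b$ matrix between the zero-inputs and one-inputs of $G$ has norm $b$. Restricting it to pairs that differ in a given bit leaves one row or one column, of norm $\sqrt b$. Thus $\mathrm{Adv}^\pm(G)\ge\sqrt b$. By Facts 4 and 5, computing $F\circ G$ requires at least

$$c'_\eta\,s^{1/2-\eta}\sqrt d \tag{15}$$

queries to $y$, for some $c'_\eta>0$.

**Step 2: The bandit.** Let $\theta^\star=y$, padded with zeros to dimension $d$. This vector is $s$-sparse.

Write a term of $F$ as a list $(i_1,\beta_1),\dots,(i_k,\beta_k)$, meaning that bit $i_l$ must equal $\beta_l$. For every term and all $j_1,\dots,j_k\in[b]$, include the action

$$x=\frac1k\sum_{l=1}^ke_{(i_l,\beta_l,j_l)}.$$

There are at most $d^k$ actions. The reward is $y_{(i_l,\beta_l,j_l)}$ for a uniformly random $l\in[k]$. The oracle (1), or its inverse, can then be implemented with one query to $y$.

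An action of mean $1$ exists if and only if $(F\circ G)(y)=1$. In that case every suboptimal action has gap at least $1/k$.

**Step 3: The reduction.** Suppose an algorithm has regret at most $R$ on all these instances, and put $t=\max\{1,\lceil3kR\rceil\}$. If $t>Q$, then $R>Q/(3k)$.

Otherwise, stop the algorithm just before a uniformly random query among the first $t$. Measure its action register, and use $k$ further queries to check whether the measured action has mean $1$. Accept exactly when it does.

This test never accepts a zero-input. On a one-input, (2) shows that it rejects with probability at most $kR/t\le1/3$. By (15),

$$3kR+1+k\ge c'_\eta\,s^{1/2-\eta}\sqrt d.$$

Together, the two cases prove the theorem. □
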